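# Audited-Ladder: The Exact Fee for Baseline Safety in Adversarial Bandits Contains an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, the best regret that an adversarial bandit algorithm can guarantee when its expected regret to a given baseline must be at most $\Lambda$. Let $\delta$ be the baseline's smallest probability, let delays be at most $d$, and put $L=\ln(T/\Lambda)$. For $\Lambda\le T^{1/8}$ and $d+1,\,1/\delta\le\sqrt T$, the answer is the smaller of $T$ and

$$
\sqrt{\frac T\delta+(d+1)\,T L\Big(1+\big[\log^*L-\log^*(\delta(d+1)L)\big]_+\Big)} .
$$

This holds for every baseline and every number of arms. The iterated logarithm comes from a new lower bound. With two arms, no delay and $\delta=1/\ln T$, the known obstructions give $\sqrt{T\log T}$, but constant baseline regret forces regret $\sqrt{T\log T\log^*T}$. The matching algorithm also shows that the $\sqrt{D/\delta}$ term of Prudent-Banker can be polynomially suboptimal.

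## 1 Introduction

A learner that replaces a trusted policy has two obligations. It should compete with the best action in hindsight, and it should lose almost nothing to the policy it replaces. Under bandit feedback these obligations conflict, since studying an action means playing it. Delays sharpen the conflict, since a harmful deviation is noticed late.

Müller et al. [12] showed that both obligations can be met if the baseline gives each arm probability at least $\delta$. They also showed that regret $\Omega(\sqrt{T/\delta})$ is necessary. Hu, Cai and Vlatakis-Gkaragkounis [7] introduced the delayed problem. For their algorithm Prudent-Banker they state regret $\widetilde O(\sqrt{T/\delta}+\sqrt{D/\delta})$ and baseline regret $O(1+\log D)$, where $D$ is the total delay. They describe this trade-off as optimal up to logarithms. We ask:

> **What exactly is the fee for baseline safety, and when is it waived?** $\quad(\star)$

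### 1.1 Why the Exact Fee Is Elusive: Three Roadblocks

**A) The delayed lower bound leaves a gap.** The corollary behind the $\sqrt{D/\delta}$ lower bound of [7] reaches that rate for unit delays, where $D=T$. It does not show that long delays multiply the cost of a small $\delta$.

**B) Confidence is expensive on a rare arm.** Even with full information, constant baseline regret costs $\sqrt{T\log T}$ [5, 9], because the learner must be nearly certain before it moves. Reaching that certainty at sampling rate $\delta$ would cost $\sqrt{(T/\delta)\log T}$. To do better, the learner must sample promising arms more often before it can afford the risk.

**C) A safe learner cannot accelerate at will.** A short advantage can occur by chance, so safety forbids it from raising an arm's *mean* sampling rate appreciably. Only runs that already hold rare evidence may react. Evidence of strength $a$ therefore buys only $e^{O(a)}$ further evidence during the next short advantage. This recursion produces the iterated logarithm.

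### 1.2 Our Contributions

**Theorem 1.1 (Informal main result).** *The rate in the abstract is the minimax regret under baseline safety.*

For $\Lambda=1$, it specializes as follows.

| Regime | Optimal safe regret |
|---|---|
| $d=0$, $\ \delta=1/\ln T$ | $\Theta(\sqrt{T\log T\log^*T})$ |
| $d=0$, uniform baseline on $A$ arms | $\Theta(\sqrt{AT})$ if and only if $A=\Omega(\log T\log^*T)$ |
| $d+1\ge1/\delta$ | $\Theta(\sqrt{(d+1)T\log T})$, whatever $\delta$ and $A$ are |

The first row shows that the sum of the known lower bounds is not attainable. The second identifies when safety against the uniform baseline costs only a constant factor. In the third row, $d+1=1/\delta=\sqrt T$ gives $T^{3/4}\sqrt{\log T}$, whereas $\sqrt{D/\delta}$ is of order $T$.

## 2 Preliminaries & Problem Setup

**Basic notation.** Write $x_+=\max\{x,0\}$. Let $\log^*x$ be the number of applications of $\ln$ needed to bring $x$ to at most $1$. All constants in $O,\Omega,\Theta$ are universal.

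**Protocol.** An oblivious adversary fixes losses $\ell_t\in[0,1]^A$ and delays $d_t\in\{0,\dots,d\}$ for $t\le T$, where $A\ge2$. In round $t$ the learner draws an arm from $x_t\in\Delta_A$. It sees that arm's loss, together with the index $t$, at the end of round $t+d_t$. The learner knows $T$, $d$ and a baseline $x^c$ with $\delta=\min_i x^c(i)>0$.

**Performance metrics.** As in [7], let

$$
\mathcal R_T(x)=\mathbb E\sum_{t\le T}\langle\ell_t,x_t-x\rangle,\qquad \mathcal R_T=\max_{x\in\Delta_A}\mathcal R_T(x).
$$

An algorithm is *$\Lambda$-safe* if $\mathcal R_T(x^c)\le\Lambda$ on every instance. Throughout, $T\ge2$, $0<\Lambda\le T^{1/8}$, and

$$
b=d+1,\quad L=\ln\frac T\Lambda,\quad J=1+\big[\log^*L-\log^*(\delta bL)\big]_+,\quad \mathcal R^\star=\min\Big\{T,\sqrt{T/\delta+bTLJ}\Big\}.
$$

**An external guarantee.** Zimmert and Seldin [17, Theorem 1] give an algorithm, without a safety guarantee, whose regret is at most $4\sqrt{AT}+\sqrt{8D\ln A}$ under oblivious losses and total delay $D$.

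## 3 The Audited-Ladder Algorithm

The algorithm probes arms and bets on promising ones. Once its winnings cover the regret of the algorithm of [17], it switches to that algorithm.

### 3.1 A Safe Bettor

Fix streams $\gamma_t(c)\in[-1,1]$ for $c\le N$ and $t\le M$, a rate $\eta\in(0,1/2]$, and $\theta\ge1$. For $s\le M$ define, with empty sums equal to zero,

$$
E_t(c,s)=\exp\Big(-\theta+\sum_{u=s}^t(\eta\gamma_u(c)-\eta^2)\Big),\qquad Z_t=1+\sum_{c,s}E_t(c,s).
$$

The bettor stakes $\omega_t(c)=\sum_{s\le t}E_{t-1}(c,s)/Z_{t-1}$. These stakes sum to at most one.

### 3.2 The Prober

The prober plays an auxiliary game without delays. A table $z_t(i)\in[-1,1]$, with $t\le M$ and $i\le K$, is fixed. In each step the prober picks $I_t\in\{0,\dots,K\}$ and sees $z_t(I_t)$, where $z_t(0)=0$. Before seeing the value, it may declare the probe a *test*. Put $\gamma_t=z_t(I_t)$ on tests and $\gamma_t=0$ otherwise. After any step it may raise an *alarm* and stop.

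**The ladder.** Let $C_0,G_0$ be large universal constants, and let $K=G^4$ for an integer $G\ge G_0$. Set

$$
H=C_0\big(K+\theta(1+\log^*\theta-\log^*(\theta/K))\big),\qquad R=\sqrt{MH},
$$

$$
r_0=\frac H{64K},\qquad r_{j+1}=\min\{Gr_0,\ e^{\sqrt{r_j}}\}.
$$

Let $k\ge1$ be the first index with $r_k=Gr_0$. Define

$$
w=\frac1{k+1},\quad w_j=2^{-j}+w\ \ (j<k),\quad w_k=\frac w{32},\quad h_j=8\sum_{l<j}w_l\le24,\quad n=\frac{48}w,\quad \pi_j=\frac{2^{-j-1}}K .
$$

**Epochs and sentinels.** Epoch $e\ge1$ uses $H_e=2^{e-1}H$, $R_e=\sqrt{MH_e}$ and $\mu=\sqrt{H_e/M}$.

Split the arms into groups of size $G$. Before play, independently for every $e$, draw a set $\mathcal S_e$ containing one uniformly random *sentinel* from each group. Define the *free rates*

$$
\rho_i=\frac{25}{64K}+\sum_{e\ge1}\frac{2r_k}{H_e}\mathbf 1\{i\in\mathcal S_e\},\qquad\text{so that}\qquad \sum_i\rho_i=\frac{29}{64},\quad \mathbb E\rho_i=\frac{29}{64K}.
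$$

An epoch with $\mu>1/4$ is *idle*: it probes each arm $i$ with probability $\rho_i$ until the game ends. The rest of this subsection describes a non-idle epoch, with steps renumbered from $1$.

**Layers.** Put $q_j=r_j/H_e$. Let $a_j=q_{j+1}-q_j$ for $j<k$, and $a_k=1$. Layer $j$ uses the ramp

$$
f_j(v)=\min\big\{a_j,\ \zeta_j(e^{r_j(v-7w_j)_+}-1)\big\},\qquad \zeta_j=\frac{a_j}{e^{r_jw_j}-1},
$$

which rises from $0$ at $7w_j$ to $a_j$ at $8w_j$. Each arm has two statistics $X_t(i)$ and $V_t^k(i)$, both initially zero. Put

$$
V_t^j(i)=X_t(i)-h_j\quad(j<k),\qquad y_t^j(i)=f_j(V_t^j(i))\quad(j\le k).
$$

The *reading rate* $q_t(i)$ of a sentinel in $\mathcal S_e$ is $q_k$. For any other arm it is $q_j$, where $j\le k$ is the largest index with $h_j\le X_t(i)$. Step $t$ is *$j$-active* for $i$ if $q_t(i)\ge q_j$.

**One step.** At the start of the epoch, draw an audited pair $(i^\circ,j^\circ)$, equal to $(i,j)\in[K]\times\mathbb N_0$ with probability $\pi_j$. Then repeat the following.

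1. **Scheduled probe.** Draw $U_t$ uniformly from $[0,1)$. Lay out these disjoint intervals in order.
   - On $[0,1/4)$, probe $i^\circ$. This counts as a *read* of $i^\circ$ only if $U_t<q_t(i^\circ)$.
   - Within a fixed interval of length $1/8$, test each arm $i$ on a piece of length $y_t^k(i)$.
   - Each group has a fixed *bell interval* of length $q_k$. On it, probe the group's sentinel.
   - On consecutive intervals of lengths $q_t(i)$, $i\ne i^\circ$, probe and *read* $i$.

2. **Filler probe.** If no probe was scheduled, use fresh randomness to bring the overall probability of probing each $i$ up to

$$
P_t(i)=\rho_i-\frac3{8K}+\sum_{j\le k}y_t^j(i)+\mathbf 1\{i=i^\circ\}\Big(\frac38+\mathbf 1\{t\le\sigma\}\Big(\frac{\omega_t}8-c_t\Big)\Big).\tag{1}
$$

   The audit terms $\sigma,\omega_t,c_t$ are defined below. Filler observations are discarded.

3. **Bell.** Let $\beta_t(i)=z_t(i)/(q_kR_e)$ if $U_t$ is in the bell interval of $i$'s group, and $\beta_t(i)=0$ otherwise. The bell *rings* if some sentinel has $\sum_u\beta_u(i)\ge w$ over an interval of steps after the previous ring. Put $p_t=2w$ if it rings, and $p_t=0$ otherwise.

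4. **Update.** Set $\hat z_t(i)=z_t(i)\mathbf 1\{i\text{ is read}\}/q_t(i)$ and

$$
\Delta_t(i)=\hat z_t(i)/R_e-8/M,\qquad X_{t+1}(i)=(X_t(i)+\Delta_t(i)-p_t)_+ .
$$

   If steps $t$ and $t+1$ are both $k$-active for $i$, set $V_{t+1}^k(i)=(V_t^k(i)+\Delta_t(i)-\lambda_t)_+$. Otherwise set it to zero. Here $\lambda_t\ge0$ is the least value for which $\sum_iy_{t+1}^k(i)\le1/8$.

5. **End of epoch.** End the epoch, and set $\tau=t$, if one of the following holds:
   - (i) the game is over;
   - (ii) some $X_{t+1}(i)\ge50$;
   - (iii) the bell has rung $n$ times;
   - (iv) $\sum_i\sum_{j<k}y_{t+1}^j(i)>1/8$.

   When the epoch ends, raise the alarm if $\sum_{t\le\tau}\gamma_t\ge R$. Otherwise start the next epoch if steps remain.

**The audit.** If $j^\circ>k$, put $\sigma=0$. Otherwise let $\tilde z_t=z_t(i^\circ)\mathbf 1\{U_t<1/4\}$, and let $\omega_t$ be the bettor's stake on this single stream with rate $\mu$. Let $\sigma$ be the first $t$ at which some interval ending at $t$ has $\sum_u(\tilde z_u/R_e-1/M)\ge w_{j^\circ}$. Put $\sigma=\infty$ if there is none.

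Let $\mathcal C$ be the $\sigma$-field generated by the sentinels, the audited pair, and all the variables $\max\{U_t,1/4\}$. Define

$$
c_t=\pi_{j^\circ}^{-1}\,\mathbb E\big[y_t^{j^\circ}(i^\circ)\,\big|\,\mathcal C,\ t\le\tau\big].\tag{2}
$$

The prober can compute $c_t$. It replays the earlier steps of the epoch with each $U_u<1/4$ redrawn uniformly from $[0,1/4)$, and averages over replays that reach step $t$. The reads and bells of any replay use only table entries that were actually observed. The definition is not circular, because $c_t$ affects only filler probes.

### 3.3 From Probes to Delayed Bandits

Let $M=\lceil T/b\rceil$ and $\theta=\ln(24T^2/\Lambda)$. If $T<1/\delta$ or $M<4\theta$, play $x^c$ throughout.

Otherwise, cut time into blocks of $b$ rounds and run independent copies of the procedure below on the odd and on the even blocks. Each copy then receives a block's feedback before its next block starts. Pad each copy with zero-loss rounds to $M$ full blocks.

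Let $K$ be the least fourth power with $K\ge\max\{G_0^4,2/(\delta b)\}$. Distribute the arms among $b$ independent probers, at most $K$ to each. This is possible because $A\le1/\delta$. Fill the remaining places with dummy arms whose table entries are zero. Write $e_i$ for the point mass on a real arm, and put $e_i=x^c$ for a dummy arm and for $i=0$. Define

$$
x^+=x^c+\frac1b\sum_i\rho_i(e_i-x^c),\qquad \bar x=\mathbb Ex^+ .
$$

In block $m$, each prober $c$ chooses a probe $I_m^c$. A *master* bettor with rate $\eta=\sqrt{\theta/M}$ places stakes $\omega_m(0),\dots,\omega_m(b)$. Stream $c\ge1$ is prober $c$'s test stream, and stream $0$ is defined in the table below.

Match the probers to the block's rounds uniformly at random. Give the round $t$ of prober $c$ an independent uniform type.

| Type | Distribution played | Recorded value |
|---|---|---|
| 1 | $e_{I_m^c}$ | $z_m(i)=-\ell_t(i)$ for $c$'s real arms |
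| 2 | $x^c$ | $z_m(i)=$ observed loss, for $c$'s real arms |
| 3 | $x^c+\sum_{c'\text{ testing}}\omega_m(c')(e_{I_m^{c'}}-x^c)$ | |
| 4 | $\bar x$ | if $c=1$: $\gamma_m(0)=-$ observed loss |
| 5 | $x^+$ | if $c=1$: $\gamma_m(0)=$ observed loss |
| 6 | $x^++\omega_m(0)(\bar x-x^+)$ | |
| 7 | $x^c-4(\bar x-x^c)$ | |

Unspecified values of $z_m(i)$ and $\gamma_m(0)$ are zero. Each prober observes the entry it probes. All seven vectors are distributions, since $\sum_i\rho_i\le b$ and $4\,\mathbb E\rho_i/b\le\delta$.

The copy *exits* when a prober raises an alarm or $\sum_m\gamma_m(0)$ reaches $R$. It then runs the algorithm of [17] on its remaining rounds.

## 4 Main Results and Analysis

### 4.1 Proof Sketch

**1. The ladder.** Each level makes false advances exponentially rare, which permits an exponentially larger sampling rate at the next level. The number of levels is a difference of iterated logarithms.

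**2. The audit.** False advances are still too frequent for $\Lambda$-safety. Because safety is measured in expectation, a rare branch that watches one arm closely can cancel their mean effect exactly. It stops cancelling only after its own bet has won enough to pay for stopping.

**3. The bell.** Many arms could climb at once and exhaust the sampling budget. Sentinels detect this and push all arms down. With high probability, each push is matched by winnings on tests.

### 4.2 Our Algorithmic Guarantee

**Theorem 4.1.** *For every baseline, Audited-Ladder is $\Lambda$-safe and has $\mathcal R_T=O(\mathcal R^\star)$.*

### 4.3 Key Lemmas

**Lemma 4.1 (Safe betting).** *For all $c$ and $s\le t$, the bettor satisfies*

$$
\sum_{u\le t}\langle\omega_u,\gamma_u\rangle\ge\Big(\sum_{u=s}^t(\gamma_u(c)-\eta)-\frac\theta\eta\Big)_+-\frac{NMe^{-\theta}}\eta .
$$

Lemmas 4.2–4.6 concern one non-idle epoch. Put $\epsilon_j=8r_je^{-r_jw_j}$ and $F_j(v)=\int_{-\infty}^vf_j$. Let $\mathbb E_t$ denote expectation given the history before step $t$.

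**Lemma 4.2 (Parameters).** *We have $k\le2\log^*G+4$, $\epsilon_0\le1/2$, and $r_j\ge16^j$ for $j<k$. For all $j\le k$,*

$$
\theta/H_e\le w_j/2,\qquad 1/R_e\le w_j/4,\qquad r_jw_j\ge2,\qquad \zeta_j\le a_j\epsilon_j\le10^{-3}\pi_jw_j .
$$

**Lemma 4.3 (Noise barrier).** *(a) If $V_{t+1}^j(i)>7w_j$, then some interval of $j$-active steps ending at $t$ has $\sum_u(\Delta_u(i)-p_u\mathbf 1\{j<k\})>6w_j$.*

*(b) Let $B_{ij}(\bar z)$ be the event that some interval of $j$-active steps in $[1,\tau]$ has*

$$
\sum_u\Big(\frac{\hat z_u(i)-\bar z_u}{R_e}-\frac4M\Big)\ge w_j .
$$

*Then $\mathbb P(B_{ij}(z(i)))\le\epsilon_j$ and $\mathbb P(B_{i^\circ j}(4\tilde z)\mid\mathcal C)\le\epsilon_j$.*

**Lemma 4.4 (Layers finance themselves).** *For $t\le\tau$,*

$$
\mathbb E_tF_j(V_{t+1}^j(i))\le F_j(V_t^j(i))+y_t^j(i)z_t(i)/R_e+3\zeta_j/M .
$$

**Lemma 4.5 (Audit).** *The probabilities (1) are feasible. For every fixed choice of sentinels,*

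$$
\mathbb E\sum_{t\le\tau}\big(z_t(I_t)-\langle\rho,z_t\rangle\big)\ge-\frac{Me^{-\theta}}{2\mu}.
$$

*Remark.* The error is proportional to $e^{-\theta}$ even though $\epsilon_0$ may be a constant. This overcomes Roadblock B.

**Lemma 4.6 (Few epochs).** *With probability at least $1/2$ over its own randomness, including $\mathcal S_e$, the epoch raises the alarm or reaches the end of the game.*

**Lemma 4.7 (Prober guarantee).** *Let $t_0\le M$ be any function of $\rho$, and let $\bar\tau$ be the minimum of $t_0$ and the alarm time. For every table and every arm $i$,*

$$
\mathbb E\sum_{t\le\bar\tau}\big(z_t(I_t)-\langle\rho,z_t\rangle\big)\ge-M^2e^{-\theta},\qquad \mathbb E\sum_{t\le\bar\tau}z_t(i)\le600R .
$$

### 4.4 Lower Bound: The Iterated Logarithm Is Necessary

**Theorem 4.2.** *Let $T$ exceed a universal constant, and let $\max\{b,1/\delta\}\le\sqrt T$. For every baseline and every $\Lambda$-safe algorithm, some loss sequence with delays $d_t\equiv d$ gives $\mathcal R_T=\Omega(\mathcal R^\star)$.*

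The proof is in Appendix C and can be read independently of the algorithm.

The first and third rows of the table in Section 1.2 follow by substitution. For the second, $\mathcal R^\star=O(\sqrt{AT})$ is equivalent to $LJ=O(A)$. This holds if $A=\Omega(L\log^*L)$. Conversely, it forces $L/A=O(1)$, hence $J\ge\log^*L-O(1)$, hence $A=\Omega(L\log^*L)$.

**Takeaway.** The two theorems answer $(\star)$ for a known delay bound. The upper bound relies on an oblivious adversary and on safety in expectation, as in [7]. We do not claim computational efficiency. We also leave open the exact rate for unbalanced delays constrained only through their sum.

## Appendix A. Related Work

**A.1 Safety with full information.** The trade-off between regret to a baseline and regret to the best expert is studied in [5, 9, 15]. Lemma 4.1 is a standard construction of this kind. It combines the Prod inequality [4] with sleeping experts [6].

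**A.2 Safety with bandit feedback.** Constant regret to a single arm forces linear worst-case regret [10]. The closest works to ours are [12] and [7], and the sequel [8] studies baseline protection in combinatorial semi-bandits. Step 4 of Appendix C repeats the two-environment argument of [12, 7] for completeness. Paying for aggression out of earlier gains goes back to [5].

**A.3 Delayed feedback.** Blocking and parallel copies come from [16]. Without safety, the costs of delay and of bandit feedback are additive [3, 17].

**A.4 Adaptive sampling.** Our statistics are CUSUM statistics [13], and [2] lets such a statistic control its own sampling. Tower-like sampling schedules appear in [1], where $\log^*$ counts rounds of adaptivity. Here adaptivity is unrestricted, and the tower is imposed by safety. Removing a bias through a rare, more accurate computation resembles [14]. The counting argument in Lemma 4.6 is a sample-compression argument [11].

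## Appendix B. Deferred Proofs

We repeatedly use Ville's inequality: a nonnegative supermartingale started at $s$ reaches $a$ with probability at most $s/a$.

### B.1 Proof of Lemma 4.1

Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have $Z_t\le Z_{t-1}(1+\eta\langle\omega_t,\gamma_t\rangle)$. Hence

$$
\eta\sum_{u\le t}\langle\omega_u,\gamma_u\rangle\ge\ln Z_t-\ln Z_0 .
$$

Now use $\ln Z_t\ge(\ln E_t(c,s))_+$ and $\ln Z_0\le NMe^{-\theta}$. ∎

### B.2 Proof of Lemma 4.2

We have $r_0\ge\max\{C_0/64,\theta/K\}$. For large $r$, one application of $r\mapsto e^{\sqrt r}$ gives at least $16r$, and two give at least $e^r$. Thus $r_j\ge16^j$ for $j<k$. Since $Gr_0\le e^{\max\{G,r_0\}}$,

$$
k\le2\big(\log^*(Gr_0)-\log^*r_0\big)+2\le2(\log^*G-\log^*r_0)_++4 .
$$

If $G\le\theta$, this gives $k\le2(\log^*\theta-\log^*(\theta/K))+4$. If $G>\theta$, it gives $(k+1)\theta=O(K)$. In both cases $H\ge64(k+1)\theta$ for large $C_0$. Therefore $\theta/H_e\le w_k/2\le w_j/2$ and $1/R_e=\mu/H_e\le w_j/4$.

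For $j<k$ we have $a_j\le e^{\sqrt{r_j}}/K$, $r_jw_j\ge r_j^{3/4}$ and $\pi_jw_j\ge r_j^{-1/2}/(2K)$. Hence

$$
\frac{a_j\epsilon_j}{\pi_jw_j}\le16\,r_j^{3/2}\exp\big(r_j^{1/2}-r_j^{3/4}\big).
$$

For large $C_0$ this is at most $10^{-3}$, and also $r_jw_j\ge2$ and $\epsilon_0\le1/2$.

For $j=k$ the ratio equals $8r_ke^{-r_kw_k}2^{k+1}G^4/w_k$. Since $r_k\ge G$ and $k\le2\log^*G+4$, for large $G_0$ it is at most $10^{-3}$, and $r_kw_k\ge2$.

Finally, $\zeta_j\le2a_je^{-r_jw_j}\le a_j\epsilon_j$. ∎

### B.3 Proof of Lemma 4.3

*Intuition. To switch on a layer, a statistic must cross a stretch on which it is sampled accurately.*

Drop the argument $i$. We first show that

$$
\text{if step $t$ is not $j$-active, then } V_t^j\le0\text{ and }V_{t+1}^j\le w_j.\tag{3}
$$

For $j=k$ both values are zero. For $j<k$, the reading rate is $q_l$ for some $l<j$. Then $X_t<h_{l+1}$ and $\Delta_t\le\mu/r_l\le w_{l+1}$, so $X_{t+1}\le h_{l+1}+w_{l+1}\le h_j+w_j$.

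**(a)** Take the last $s\le t$ with $V_s^j\le w_j$. It exists because $V_1^j\le0$. By (3), steps $s,\dots,t$ are $j$-active. No truncation at zero or reset occurs in them. Summing the updates proves the claim.

**(b)** Let $\xi_t=(\hat z_t-\bar z_t)/R_e$. In the second case, work conditionally on $\mathcal C$. A step with $U_t<1/4$ is then a read with probability $4q_t(i^\circ)$, and every other step has $\xi_t=0$. In both cases, on a $j$-active step, $\xi_t$ has conditional mean zero, conditional variance at most $4/(Mr_j)$, and $|\xi_t|\le1/r_j$. Hence $\mathbb E_te^{r_j\xi_t}\le e^{4r_j/M}$.

Let $N_0=0$. Put $N_t=(N_{t-1}+\xi_t-4/M)_+$ on $j$-active steps up to $\tau$, and $N_t=0$ otherwise. The function $\psi(x)=e^{r_jx}-1-r_jx$ satisfies $0\le\psi(x_+)\le\psi(x)$. It follows that

$$
\mathbb E_t\psi(N_t)\le\psi(N_{t-1})+4r_j/M .
$$

Ville's inequality for $\psi(N_t)+4r_j(1-t/M)$ gives $\mathbb P(\max_tN_t\ge w_j)\le4r_j/\psi(w_j)\le\epsilon_j$, using $r_jw_j\ge2$. The event $B_{ij}$ implies $\max_tN_t\ge w_j$. ∎

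### B.4 Proof of Lemma 4.4

On a step that is not $j$-active, (3) makes both potentials and $y_t^j$ zero.

On a $j$-active step, $F_j(V_{t+1}^j)\le F_j(V_t^j+\Delta_t)$. The bounds $\mu\le1/4$ and $r_j\le H_e/64$ give

$$
r_j|\Delta_t|\le\tfrac12,\qquad \mathbb E_t\Delta_t^2\le\frac2{Mr_j}+\frac{128}{M^2}\le\frac3{Mr_j}.\tag{4}
$$

The function $\ln(f_j+\zeta_j)$ is $r_j$-Lipschitz. Taylor's formula therefore gives

$$
F_j(v+\Delta_t)\le F_j(v)+f_j(v)\Delta_t+r_j(f_j(v)+\zeta_j)\Delta_t^2 .
$$

Since $\mathbb E_t\Delta_t=z_t/R_e-8/M$, we obtain

$$
\mathbb E_tF_j(V_t^j+\Delta_t)\le F_j(V_t^j)+y_t^jz_t/R_e+3\zeta_j/M.\tag{5}
$$

This proves the lemma. ∎

### B.5 Proof of Lemma 4.5

*Intuition. Until $\sigma$, the layer is cancelled exactly. At $\sigma$, the auditor's winnings exceed what the layer can lose afterwards in expectation.*

Fix the sentinels. Write $\mathbb E_{ij},\mathbb P_{ij}$ for conditioning on the audited pair $(i,j)$, where $j\le k$. Abbreviate $B_l=B_{il}(4\tilde z)$.

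**Step 1: the layer is rarely on before $\sigma$.** Every interval in $[1,\sigma]$ has

$$
4\sum_u(\tilde z_u/R_e-1/M)\le4(w_j+1/R_e)\le5w_j\le5w_0 .
$$

By Lemma 4.3(a), for $t\le(\sigma\wedge\tau)+1$ we have $V_t^j(i)\le7w_j$ outside $B_j$, and $X_t(i)\le7w_0$ outside $B_0$.

The bell and the statistics $X(i')$, $i'\ne i$, evolve as functions of $\mathcal C$ alone. Let $\tau'\ge\tau$ be the time at which the epoch would end if arm $i$ were ignored in (ii) and (iv). Both $\tau'$ and $\sigma$ are $\mathcal C$-measurable.

An arm with $X\le7w_0$ contributes to neither (ii) nor (iv). So when $t\le\min\{\tau',\sigma+1\}$, the epoch reaches step $t$ unless $B_0$ occurs, which has conditional probability at most $1/2$. Therefore

$$
\mathbb P_{ij}\big(V_t^j(i)>7w_j\mid\mathcal C,\ t\le\tau\big)\le2\epsilon_j\qquad\text{when }t\le\min\{\tau',\sigma+1\}.\tag{6}
$$

**Step 2: feasibility.** For $t\le\sigma\wedge\tau$, (6) gives $0\le c_t\le2a_j\epsilon_j/\pi_j\le1/8$. For every arm $i'$,

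$$
q_t(i')\le q_0+\sum_{l<k}y_t^l(i')+q_k\mathbf 1\{i'\in\mathcal S_e\}.
$$

Hence the intervals of the schedule fit in $[0,1)$, and (1) dominates the scheduled probabilities. Also $\sum_{i'}P_t(i')\le\frac5{64}+\frac14+\frac12<1$.

**Step 3: exact cancellation.** In each step, the reads, tests and bell probes are disjoint events whose probabilities do not depend on the audited pair. So the joint law of the statistics and $\tau$ does not depend on it either. The term $\frac38(\mathbf 1\{i=i^\circ\}-1/K)$ in (1) thus contributes zero in expectation. The quantity to be bounded equals $\sum_i\sum_{j\le k}\Gamma_{ij}$, where

$$
\Gamma_{ij}=\mathbb E_{ij}\sum_{t\le\tau}\Big(y_t^j(i)+\pi_j\mathbf 1\{t\le\sigma\}\Big(\frac{\omega_t}8-c_t\Big)\Big)z_t(i).
$$

The table is deterministic and $\sigma$ is $\mathcal C$-measurable. By (2), the terms $\pi_jc_t$ and $y_t^j(i)$ therefore cancel in expectation on $\{t\le\sigma\wedge\tau\}$. Using $\mathbb E_t\tilde z_t=z_t(i)/4$,

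$$
\Gamma_{ij}=\mathbb E_{ij}\sum_{\sigma<t\le\tau}y_t^j(i)z_t(i)+\frac{\pi_j}2\,\mathbb E_{ij}\sum_{t\le\sigma\wedge\tau}\omega_t\tilde z_t .
$$

**Step 4: paying for the remainder.** On $\{\sigma<\tau\}$ we have $F_j(V_{\sigma+1}^j(i))\le50a_j$. By (6), this potential is nonzero with conditional probability at most $2\epsilon_j$. Summing Lemma 4.4 over $\sigma<t\le\tau$ bounds the first term below by

$$
-R_e(100a_j\epsilon_j+3\zeta_j)\,\mathbb P_{ij}(\sigma<\tau).
$$

Since $\mu=R_e/M$ and $\theta/\mu\le R_ew_j/2$, Lemma 4.1 bounds the second term below by

$$
\frac{\pi_jw_jR_e}4\,\mathbb P_{ij}(\sigma<\tau)-\frac{\pi_jMe^{-\theta}}{2\mu}.
$$

By Lemma 4.2, $\Gamma_{ij}\ge-\pi_jMe^{-\theta}/(2\mu)$. Sum this, using $\sum_{i,j}\pi_j\le1$. ∎

### B.6 Proof of Lemma 4.6

*Intuition. Endings (ii) and (iii) force large test winnings, and the bell makes ending (iv) unlikely.*

**Step 1: the values $\lambda_t$ measure winnings.** Let $\Phi_t=\sum_iF_k(V_t^k(i))$ and

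$$
D_t=\sum_{i:\ t\text{ is }k\text{-active}}\big[F_k(V_t^k(i)+\Delta_t(i))-F_k(V_t^k(i))\big].
$$

For every $0\le\lambda<\lambda_t$, the ramps in the definition of $\lambda_t$ sum to more than $1/8$. Integrating over $\lambda$ gives $\Phi_{t+1}+\lambda_t/8\le\Phi_t+D_t$.

By (5), $\mathbb E_t(D_t-\gamma_t/R_e)\le3K\zeta_k/M\le1/(2M)$. Each summand of $D_t$ has absolute value at most $2(y_t^k(i)+\zeta_k)|\Delta_t(i)|$, and $\sum_i(y_t^k(i)+\zeta_k)\le1/4$. Cauchy–Schwarz and (4) give $\mathbb E_tD_t^2\le1/(Mr_k)$. The same bound holds for $(\gamma_t/R_e)^2$.

By Kolmogorov's maximal inequality, except with probability $16/r_k$,

$$
\sum_{t\le\tau}\gamma_t/R_e\ge\frac18\sum_{t\le\tau}\lambda_t-1.\tag{7}
$$

Under (7), the alarm is raised whenever $\sum_t\lambda_t\ge16$.

**Step 2: estimates at rate $q_k$ are accurate.** Consider the martingales with increments $\beta_t(i)-z_t(i)/R_e$ for all arms, and $(\hat z_t(i)-z_t(i))/R_e$ for sentinels. Their increments are bounded by $1/r_k$, and their conditional variances by $1/(Mr_k)$.

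For each such martingale $N$, the process $\exp(\nu N_t-\nu^2t/(Mr_k))$ is a supermartingale when $|\nu|\le r_k$. Take $\nu=\pm r_kw/32$ and apply Ville's inequality. Except with probability $4Ke^{-r_kw^2/1024}$, all these martingales stay within $w/16$ of zero, so all their interval sums are at most $w/8$ in absolute value. Assume this from now on.

**Step 3: endings (ii) and (iii).** We always have $V^k\le8w_k$, since $f_k(8w_k)=1$. So if steps $s,\dots,t+1$ are $k$-active for $i$, then

$$
\sum_{u=s}^t\lambda_u\ge\sum_{u=s}^t\Delta_u(i)-8w_k.\tag{8}
$$

Under (ii), some $X(i)$ rose from at most $h_k+1\le25$ to at least $50$ without falling below $h_k$. Then (8) gives $\sum\lambda_t\ge16$.

Under (iii), there are $n$ disjoint intervals, on each of which some sentinel has $\sum\hat z_u/R_e\ge3w/4$. Then (8) gives $\sum\lambda_t\ge n(3w/4-8w_k)-8=16$.

**Step 4: few arms outrun the bell.** The rings divide the epoch into at most $n$ periods. For a starting time $s$ and any arm $i$, let $t(s,i)$ be the first time at which $\beta(i)$ sums to at least $w$ over an interval starting at or after $s$. Put $t(s,i)=\infty$ if there is none. These times depend on $(U_t)$ but not on $\mathcal S_e$. Call $i$ *hot* if, for some period with start $s$, the time $t(s,i)$ is strictly before the period's last step.

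Fix $(U_t)$. The period following one that starts at $s$ begins at $t(s,i)+1$ for some $i$. There are thus at most $K^n$ possible starts. For each, consider the $G^2$ arms with the smallest $t(s,i)$, breaking ties by index. They include no sentinel with probability at most $e^{-G}$. If they include one, no other arm becomes hot in that period.

So, except with probability $K^ne^{-G}$, there are at most $nG^2$ hot arms. They contribute at most $nG^2q_k\le n/(64G)\le1/16$ to the sum in (iv).

**Step 5: the other arms.** Suppose $i$ is not hot. Every interval within one period then has $\sum z_u(i)/R_e\le9w/8+1/R_e\le2w$. Each ring subtracts $2w$, so every interval in the epoch has $\sum(z_u(i)/R_e-p_u)\le2w$.

By Lemma 4.3(a), a layer $j<k$ of this arm can be on only under $B_{ij}(z(i))$. Moreover,

$$
\mathbb E\sum_i\sum_{j<k}a_j\mathbf 1\{B_{ij}(z(i))\}\le K\sum_{j<k}a_j\epsilon_j\le2\cdot10^{-3}.
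$$

By Markov's inequality, these arms contribute at most $1/16$ except with probability $0.032$. Together with Step 4, this excludes (iv).

The total failure probability is at most

$$
16/r_k+4Ke^{-r_kw^2/1024}+K^ne^{-G}+0.032 .
$$

Here $r_k\ge G$, $K=G^4$, and $n,1/w=O(\log^*G)$. So the total is below $1/2$ for large $G_0$. ∎

### B.7 Proof of Lemma 4.7

Condition on all sentinel sets, which fixes $t_0$. Replacing the table by zero after $t_0$ does not change the run up to $t_0$. Applying Lemma 4.5 to each non-idle epoch bounds the first sum below by

$$
-\tfrac12Me^{-\theta}\sum_e\sqrt{M/H_e}\ \ge\ -M^2e^{-\theta}.
$$

An idle epoch contributes zero.

For the second sum, a non-idle epoch has $\sum_{t\le\tau}\Delta_t(i)\le X_{\tau+1}(i)+2wn\le147$. By optional stopping, its conditional expected contribution is at most $155R_e$. An idle epoch contributes at most $M\le4R_e$.

Now consider the run on the original table. The start of epoch $e$ is independent of $\mathcal S_e$, since $\mathcal S_e$ affects earlier epochs only through filler probes. By Lemma 4.6, epoch $e$ starts with probability at most $2^{1-e}$. The second sum is therefore at most $155R\sum_e2^{(1-e)/2}\le600R$. ∎

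### B.8 Proof of Theorem 4.1

*Intuition. The algorithm is safe against a random fixed distribution whose mean is $x^c$.*

If the algorithm plays $x^c$ throughout, then $\mathcal R^\star=\Omega(T)$ and there is nothing to prove. Otherwise $bM\le2T$, $A\le T$, $\theta=\Theta(L)$ and $K=\Theta(1+1/(\delta b))$. Constant factors change $\log^*$ by $O(1)$, so

$$
bR=O\big(\sqrt{T/\delta+bTLJ}\big).
$$

Also $bR\ge\sqrt{C_0T(A+b\ln A)}$. For large $C_0$, the regret of [17] after an exit is thus at most $bR/2$.

**Step 1: the gain in one block.** Consider one of the two copies. Let $\bar\tau$ be the block at whose end it exits, or $M$ if it never does. Define

$$
x^\rho=x^c+\tfrac37(x^+-\bar x).
$$

This is the average of the seven rows of the table in Section 3.3, with zero stakes and with $x^+$ in row 1. Hence $x^\rho\in\Delta_A$. Also $\mathbb Ex^\rho=x^c$.

Let $\bar\ell_m$ be the average loss vector of block $m$. Given $\rho$, the past and the chosen probes,

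$$
\mathbb Ez_m(i)=\tfrac17\langle\bar\ell_m,x^c-e_i\rangle,\qquad \mathbb E\gamma_m(0)=\tfrac17\langle\bar\ell_m,x^+-\bar x\rangle .
$$

Comparing rows 1, 3 and 6 with $x^\rho$, the expected gain over $x^\rho$ through block $\bar\tau$ is

$$
\mathbb E\sum_{m\le\bar\tau}\Big(\sum_cz_m(I_m^c)-\sum_i\rho_iz_m(i)\Big)+b\,\mathbb E\sum_{m\le\bar\tau}\langle\omega_m,\gamma_m\rangle.\tag{9}
$$

**Step 2: bounding the gain.** Fix a prober. Condition on the matchings, the types, the uniform seeds used to draw arms, and the other probers' internal randomness. Its table is then fixed. The first exit time caused by another prober or by stream $0$ is a function of its own free rates. So Lemma 4.7 applies, and the first term of (9) is at least $-bM^2e^{-\theta}$.

At an exit, some stream has gained at least $R$ over an interval ending at $\bar\tau$. Moreover $\eta M+\theta/\eta=2\sqrt{M\theta}\le R/2$. By Lemma 4.1, the whole of (9) is at least

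$$
\frac{bR}2\,\mathbb P(\text{exit})-3(bM)^2e^{-\theta}\ \ge\ \frac{bR}2\,\mathbb P(\text{exit})-\frac\Lambda2 .
$$

**Step 3: safety.** After an exit, the conditional regret to the fixed distribution $x^\rho$ is at most $bR/2$. The copy's total expected regret to $x^\rho$ is therefore at most $\Lambda/2$. The losses are fixed and $\mathbb Ex^\rho=x^c$, so the same bound holds for $x^c$. Adding the two copies gives $\Lambda$-safety.

**Step 4: regret.** Through block $\bar\tau$, split the regret to arm $i$ into three parts.

- The regret of the algorithm to $x^\rho$ is at most $\Lambda/2$.
- The regret of $x^\rho$ to $x^c$ is $3b\,\mathbb E\sum_{m\le\bar\tau}\gamma_m(0)\le3b(R+1)$, by the exit rule.
- The regret of $x^c$ to $i$ is $7b\,\mathbb E\sum_{m\le\bar\tau}z_m(i)\le4200\,bR$, by Lemma 4.7.

The remaining rounds add at most $bR/2$. Summing over the two copies, and using the trivial bound $\mathcal R_T\le T$, proves the theorem. ∎

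## Appendix C. Lower Bound: Proof of Theorem 4.2

*Intuition. We divide time into windows, each too short for a bias to change the mean sampling rate appreciably. We then bias all of them. The learner's evidence can grow by only one exponentiation per window.*

**The instance.** Let arm 1 have baseline probability $\delta\le1/2$. Give every other arm loss $1/2$. Form $M=\lfloor T/b\rfloor\ge\sqrt T/2$ blocks of $b$ rounds. Throughout block $m$, give arm 1 loss $(1-g_m)/2$, where $g_m\in\{-1,0,1\}$. In leftover rounds all losses are $1/2$. No feedback from a block can be used inside that block.

We may assume $L\le M$. Otherwise, increase $\Lambda$ to $Te^{-M}$, and Step 2 below gives regret $\Omega(T)$.

Take an integer $1\le k\le\min\{M/L,\,1+\log^*L\}$. Form $k$ consecutive *windows* of $s=\lfloor M/k\rfloor$ blocks each, and put

$$
\mu^2=\frac L{42s}\le\frac1{21}.
$$

For large $T$ we have $s\ge T^{3/8}$. We use the following laws, each with independent signs.

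- Under $P_0$, all signs are uniform on $\{\pm1\}$.
- Under $Q_j$, the signs in window $j$ have mean $\mu$, and all others are uniform.
- Under $P$, the signs in all $k$ windows have mean $\mu$, and $g_m=0$ afterwards.

**Step 1: safety pins down the mean sampling rate.** Let $v_m$ be the expected number of pulls of arm 1 in block $m$, given the sequence $g$. It depends only on $g_1,\dots,g_{m-1}$. Put $u_m=v_m-\delta b$. Safety on a sequence that is zero after block $m$ gives

$$
W_m:=2\Lambda+\sum_{l\le m}u_lg_l\ge0 .
$$

This holds for both signs of $g_m$, so $|u_m|\le W_{m-1}$. Under $P_0$, the process $W$ is a nonnegative martingale. Define

$$
Y_j=\frac1s\sum_{m\in\text{window }j}\min\{1,|u_m|\}\in[0,1].
$$

We claim that, for every $a>0$,

$$
\mathbb E_{P_0}Y_j\le\frac{2\Lambda}a+\sqrt{\frac{4a\Lambda}s}.\tag{10}
$$

This is trivial if $a\le2\Lambda$. Otherwise, stop $W$ when it first reaches $a$, which happens with probability at most $2\Lambda/a$. The stopped martingale lies in $[0,2a]$ and has mean $2\Lambda$. So the expected sum of $u_m^2$ up to the stopping time is at most $4a\Lambda$. Cauchy–Schwarz now gives (10).

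Choose $a=(\Lambda s)^{1/3}$. Since $s\ge T^{3/8}$ and $\Lambda\le T^{1/8}$, we have $\Lambda^2/s\le(\Lambda/T)^{1/7}$. Hence

$$
\mathbb E_{P_0}Y_j\le4(\Lambda^2/s)^{1/3}\le4e^{-L/21}.
$$

Also $\mathbb E_{P_0}(dQ_j/dP_0)^2=(1+\mu^2)^s\le e^{L/42}$. Cauchy–Schwarz and $Y_j^2\le Y_j$ give

$$
\mathbb E_{Q_j}Y_j\le2e^{-L/84}.\tag{11}
$$

**Step 2: one window.** The pulls in block $m$ are independent of $g_m$. So under $P$ the expected regret to arm 1 is

$$
\frac\mu2\sum_{m\le ks}\mathbb E_P(b-v_m).\tag{12}
$$

Take $k=1$. Then $s=M$ and $P=Q_1$. We have $v_m/b\le\delta+\min\{1,|u_m|\}$. By (11), for large $T$ the expected fraction of pulls of arm 1 is at most $3/4$. Hence (12) is at least

$$
\mu bM/8=\Omega(\sqrt{bTL}).
$$

**Step 3: the tower.** Let $o_m$ indicate that arm 1 is pulled in block $m$. Let $O_j$ be the sum of $o_m$ over the first $j$ windows. Since

$$
\mathbb E[o_m\mid g]\le\min\{1,v_m\}\le\delta b+\min\{1,|u_m|\},
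$$

inequality (11) gives

$$
\mathbb E_{Q_j}\big[\mu^2(O_j-O_{j-1})\big]\le\frac L{42}\big(\delta b+2e^{-L/84}\big)\le\alpha_0:=\delta bL+4 .
$$

Define $\alpha_j=e^{3\alpha_{j-1}}$ and $\mathcal E_j=\{\mu^2O_j\le\alpha_j\}$. The event $\mathcal E_0$ is certain. On $\mathcal E_{j-1}\setminus\mathcal E_j$ we have $\mu^2(O_j-O_{j-1})\ge\alpha_j/2$. By Markov's inequality,

$$
Q_j(\mathcal E_{j-1}\setminus\mathcal E_j)\le2\alpha_0/\alpha_j .
$$

Consider the transcript through window $j$, consisting of the actions and the signs of the blocks with $o_m=1$. Its likelihood ratio between $P$ and $Q_j$ is

$$
Z=\prod_{m\le(j-1)s}(1+\mu g_mo_m).
$$

Under $Q_j$, each of these signs is uniform given the past and $o_m$. Hence $\mathbb E_{Q_j}\big[Z^2(1+\mu^2)^{-O_{j-1}}\big]=1$, and so $\mathbb E_{Q_j}[Z^2\mathbf 1_{\mathcal E_{j-1}}]\le e^{\alpha_{j-1}}$. By Cauchy–Schwarz,

$$
P(\mathcal E_{j-1}\setminus\mathcal E_j)\le\sqrt{e^{\alpha_{j-1}}\cdot2\alpha_0/\alpha_j}=\sqrt{2\alpha_0}\,e^{-\alpha_{j-1}}.
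$$

Since $\alpha_0\ge4$, these probabilities sum to at most $1/4$. Thus $P(\mathcal E_k)\ge3/4$.

Suppose $\alpha_k\le L/84$. On $\mathcal E_k$, arm 1 is then pulled in at most $s/2$ of the $ks$ blocks. So (12) is at least

$$
\frac\mu2\cdot\frac34\cdot\frac{bks}2=\Omega\big(b\sqrt{kML}\big)=\Omega\big(\sqrt{bTLk}\big).
$$

It remains to choose $k$. Since $e^{3\alpha}\le e^{e^\alpha}$ for $\alpha\ge4$, we have $\log^*\alpha_k\le\log^*\alpha_0+2k$. Therefore $\alpha_k\le L/84$ whenever $1\le k\le J/2-C$, for a universal constant $C\ge1$.

If $J/2-C<1$, then $J=O(1)$ and Step 2 suffices. Otherwise take $k=\lfloor\min\{M/L,\ J/2-C\}\rfloor$. In both cases the expected regret is

$$
\Omega\big(\min\{T,\sqrt{bTLJ}\}\big).
$$

**Step 4: the term $\sqrt{T/\delta}$, following [12, 7].** Now draw an independent sign in every round, with mean $-\varepsilon$ in one environment and $+\varepsilon$ in the other. Take $\varepsilon=1/(16\sqrt{\delta T})$, and let $N$ count the pulls of arm 1.

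Safety in the first environment gives

$$
\mathbb E_-N\le\delta T+2\Lambda/\varepsilon\le\tfrac54\delta T
$$

for large $T$, because $\Lambda/\sqrt{\delta T}\le T^{-1/8}$. The KL divergence between the two transcript laws is then at most $3\varepsilon^2\mathbb E_-N\le1/32$. Pinsker's inequality gives $\mathbb E_+N/T\le5/8+1/8$. So the expected regret in the second environment is at least $\varepsilon T/8=\Omega(\sqrt{T/\delta})$.

**Conclusion.** Each of these bounds is an average over fixed loss sequences, so some fixed sequence has at least that much regret. The larger of the bounds from Steps 3 and 4 is $\Omega(\mathcal R^\star)$. ∎
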